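\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\hp}{\hat p_n}
\newcommand{\hphi}{\hat\phi_n}
\newcommand{\Fd}{\mathcal{F}^{decr}}

\title{Gaussian approximation and limit distributions of\\ stacked Grenander and rearrangement estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimators of a discrete distribution which mix the empirical estimator with the Grenander or the rearrangement estimator by leave-one-out cross-validation. For every sample size and every underlying distribution we approximate their laws by those of explicit James--Stein rules in a Gaussian sequence model. The error bound in $\ell_2$ is optimal up to logarithmic factors. For the stacked Grenander estimator the error in $\ell_\infty$ vanishes at a polynomial rate, uniformly over all distributions. We deduce the limit distribution in all cases, including constant regions, which solves an open problem of Pastukhov, and we construct asymptotically exact global confidence bands. We also prove that the limiting $\ell_2$-loss of the stacked Grenander estimator is stochastically dominated by that of the stacked rearrangement estimator.
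\end{abstract}

\tableofcontents

\section{Introduction}

The starting point of this work is the estimation of a probability mass function (p.m.f.) $p$ which may, but need not, be decreasing. For a decreasing $p$, Jankowski and Wellner \cite{JW} found the limit distributions of the Grenander and rearrangement estimators. Both are obtained by monotonising the Gaussian limit of the empirical estimator separately on each constant region of $p$. In \cite{AP} this description was extended to isotonic regression on countable pre-ordered sets.

Building on Stone \cite{Stone}, Pastukhov \cite{P} mixed each of these two estimators with the empirical one and chose the weight by leave-one-out cross-validation. The resulting \emph{stacked} estimators $\hphi$ are $\sqrt n$-consistent in $\ell_2$ for every $p$. Theorem 5 of \cite{P} shows that they are asymptotically normal if $p$ is not decreasing, or is strictly decreasing with a finite support. In both cases the stacking has no first-order effect. The case of constant regions, where it does have one, was left open, and the confidence band of \cite{P} is conservative there. The same question was raised for a related estimator in \cite{P2}.

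We solve the problem of \cite{P} by means of a finite-sample result which needs no assumption on $p$. For an explicit function $Z_n$ of a Gaussian sequence we construct a coupling such that
\begin{equation}\label{intro1}
\E\|\sqrt n(\hphi-p)-Z_n\|_2\le C\Big(\sum_j\min\Big\{p_j,\frac{\log^4n}{n}\Big\}\Big)^{1/2},
\end{equation}
with an absolute constant $C$. The bound tends to zero for each $p$, it does not involve the gaps $p_j-p_{j+1}$ or the distance from $p$ to the monotone cone, and it is optimal up to the logarithm. For the stacked Grenander estimator we prove, in addition,
\begin{equation}\label{intro2}
\sup_p\,\E\|\sqrt n(\hphi-p)-Z_n\|_\infty\le Cn^{-1/6}\log^2n,
\end{equation}
where the supremum is over all p.m.f.s on the nonnegative integers. From (\ref{intro1}) we obtain the limit distribution for every $p$ and under local alternatives, and an asymptotically exact confidence band. We then prove, in the form of a stochastic ordering, the advantage of the stacked Grenander estimator over the stacked rearrangement estimator which was observed by simulation in \cite{P}.

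Several known ideas enter the description of $Z_n$. Its weight minimises Stein's unbiased risk estimate (SURE) \cite{Stein}, whose relation to cross-validation is classical, cf.\ \cite{Efron}. The divergence of isotonic regression was computed in \cite{MW}, shrinkage towards a convex set goes back at least to \cite{Bock}, and the James--Stein form of SURE-tuned shrinkage is discussed in \cite{TR}. In fixed-dimensional parametric models, random limits of averaging weights were found in \cite{HC,Liu}, and cross-validated regularised estimators were related asymptotically to SURE-tuned ones in \cite{AKW}. The difficulty in our problem is that the weight depends discontinuously on infinitely many coordinates, and the effect of the discontinuities has to be bounded uniformly in $p$.

Section \ref{sec2} defines the estimators, and Section \ref{sec3} rewrites the mixture parameter and introduces $Z_n$. Section \ref{sec4} contains the approximation theorems, the limit distribution and the confidence band. The estimators are compared in Section \ref{sec5}, and remaining questions are listed in Section \ref{sec6}. The deterministic lemmas on the monotonising maps and on the shrinkage map are proved in the Appendix.

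\section{Statement of the problem and notation}\label{sec2}

Let $z_1,\dots,z_n$, $n\ge2$, be i.i.d.\ with p.m.f.\ $p$ on $\N=\{0,1,\dots\}$. Let $x_j=\#\{i:z_i=j\}$, $\hp=x/n$ and $Y_n=\sqrt n(\hp-p)$. We write $e_j$ for the $j$th unit vector, and $v^{j,t}$ for the vector $v$ with its $j$th entry replaced by $t$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Let $\Fd=\{f\in\ell_2:f_0\ge f_1\ge\dots\}$. Throughout, $H:\ell_2\to\Fd$ is one of the following two maps, and a statement applies to both unless we say otherwise.
\begin{itemize}
\item \emph{Grenander case:} $H$ is the $\ell_2$-projection onto $\Fd$.
\item \emph{Rearrangement case:} $H_j(v)=\inf_{|A|\le j}\sup_{i\notin A}v_i$. This is the decreasing rearrangement of the positive part of $v$.
\end{itemize}
Put $U(v)=v-H(v)$. The stacked estimator of \cite{P} is
\[
\hphi=\hat\beta_nH(\hp)+(1-\hat\beta_n)\hp=\hp-\hat\beta_nU(\hp),
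\]
where $\hat\beta_n$ minimises over $[0,1]$ the criterion
\[
CV(\beta)=\|\hp-\beta U(\hp)\|_2^2-2\sum_j\hat p_{n,j}\,\frac{x_j-1-\beta U_j(x-e_j)}{n-1},
\]
with the convention $\hat\beta_n=0$ if $U(\hp)=0$.

Let $\xi_0,\xi_1,\dots$ be independent standard normal variables, and define
\begin{equation}\label{gauss}
W_j=\sqrt{p_j}\,\xi_j,\qquad S=\sum_jW_j,\qquad Y=W-Sp,\qquad V=\sqrt n\,p+W.
\end{equation}
Then $S$ is standard normal and independent of $Y$. The vector $Y$ has covariances $p_i1\{i=j\}-p_ip_j$, and it is the weak limit of $Y_n$ in $\ell_2$, cf.\ \cite{JW}.

\section{The data-driven mixture parameter and its Gaussian counterpart}\label{sec3}

The leave-one-out terms are governed by the diagonal derivatives of $U$. With $1/\infty=0$, set
\[
d_j(v)=\begin{cases}1-1/\#\{i:H_i(v)=H_j(v)\},&\text{in the Grenander case},\\ 1\{H_j(v)\ne v_j\},&\text{in the rearrangement case}.\end{cases}
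\]
Note that $d_j(v)\in\{0\}\cup[1/2,1]$ and $d_j(\nu v)=d_j(v)$ for $\nu>0$.

\begin{lem}\label{lemH}
\begin{enumerate}[label=(\roman*)]
\item The map $H$ is positively homogeneous and order preserving, and $\|H(v)-H(w)\|_k\le\|v-w\|_k$ for $1\le k\le\infty$. In particular, $U$ is $2$-Lipschitz.
\item The function $t\mapsto U_j(v^{j,t})$ has derivative $d_j(v^{j,t})$ almost everywhere, and $\{t:d_j(v^{j,t})=0\}$ is an interval, possibly empty.
\end{enumerate}
\end{lem}

Next, for $u\in\ell_2$ and $b\ge0$ define the shrinkage map
\[
J(u,b)=\min\{1,b/\|u\|_2^2\}\,u,\qquad J(0,b)=0.
\]

\begin{lem}\label{lemJ}
We have $\|J(u,b)\|_2\le\sqrt b$ and $\|J(u,b)\|_2\|u\|_2\le b$. Moreover,
\begin{enumerate}[label=(\roman*)]
\item $\|J(\nu u,b)-J(u,b)\|_2\le2|\nu-1|\sqrt b$ for $\nu\ge1/2$;
\item $\|J(u,b)-J(u',b)\|_2\le\|u-u'\|_2$;
\item $\|J(u,b)-J(u',b)\|_\infty\le\|u-u'\|_\infty+2\big|\|u\|_2-\|u'\|_2\big|$;
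\item $\|J(u,b)-J(u,b')\|_2\le(b-b')/\max\{\|u\|_2,\sqrt b\}\le2(\sqrt b-\sqrt{b'})$ for $b>b'\ge0$.
\end{enumerate}
\end{lem}

Both lemmas are proved in the Appendix. They allow us to put the estimator in James--Stein form. Let
\begin{equation}\label{dhat}
\hat d_j=U_j(x)-U_j(x-e_j)=\int_0^1d_j(x-te_j)\,dt\in[0,1],\qquad \hat B_n=\sum_j\hat p_{n,j}\hat d_j\in[0,1].
\end{equation}
Put $\kappa=1$ in the Grenander case and $\kappa=1/2$ in the rearrangement case.

\begin{lem}\label{lemCV}
If $a_n=\|U(\hp)\|_2^2>0$, then $\hat\beta_n$ is the point of $[0,1]$ nearest to $(\hat B_n/a_n-\kappa)/(n-1)$. For every sample,
\begin{equation}\label{repr}
\big\|\sqrt n(\hphi-p)-\big[Y_n-J(U(\sqrt n\hp),\hat B_n)\big]\big\|_2\le3/\sqrt n.
\end{equation}
\end{lem}

\begin{proof}
We have $\langle\hp,U(\hp)\rangle=\kappa a_n$. In the Grenander case this holds because $H(\hp)\perp U(\hp)$, and in the rearrangement case because $\|H(\hp)\|_2=\|\hp\|_2$. As in Theorem 1 of \cite{P}, $CV(\beta)=a_n\beta^2-2b_n\beta+CV(0)$, where
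\[
b_n=\sum_j\hat p_{n,j}\Big(\frac{U_j(x)}n-\frac{U_j(x-e_j)}{n-1}\Big)=\frac{\hat B_n-\kappa a_n}{n-1}.
\]
This gives the first claim. With $y=\hat B_n/(na_n)$ we have $b_n/a_n=y+(y-\kappa)/(n-1)$. Hence $\hat\beta_n=1$ if $y\ge1$, and $|\hat\beta_n-y|\le1/(n-1)$ if $y<1$. Since $\|U(\hp)\|_2\le\sqrt2$, the left side of (\ref{repr}) is at most $\sqrt{2n}/(n-1)\le3/\sqrt n$. If $a_n=0$, it is zero.
\end{proof}

The Gaussian counterpart of the expression in (\ref{repr}) is
\begin{equation}\label{Zn}
Z_n=Y-J\big(U(V),B(V)\big),\qquad B(v)=\sum_jp_jd_j(v).
\end{equation}
To interpret it, suppose that $V$ is observed and the variances are known. The SURE of $V-\beta U(V)$ is $1+\beta^2\|U(V)\|_2^2-2\beta B(V)$, and the weight in (\ref{Zn}) is its minimiser over $[0,1]$.

\section{Theoretical properties of the estimators}\label{sec4}

\subsection{Stability of the mixture parameter}

Fix $\delta>0$. Put $\Omega=168\,\delta(1+\log n)$ in the Grenander case and $\Omega=8\delta$ in the rearrangement case. The next lemma bounds the oscillation of the discontinuous function $d_j$ along any line parallel to $e_j$.

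\begin{lem}\label{lemOsc}
For each $j$ there is a Borel function $\omega_j:\ell_2\to[0,\infty]$ such that, for all $v,w\in\ell_2$ with $\|w-v\|_\infty\le\delta$,
\[
|d_j(w)-d_j(v)|\le\omega_j(v)+\frac1n\qquad\text{and}\qquad\int_{\mathbb R}\omega_j(v^{j,t})\,dt\le\Omega.
\]
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

Let $d_j^+$ and $d_j^-$ be the supremum and the infimum of $d_j(w)$ over $w\in\ell_2$ with $\|w-V\|_\infty\le\delta$. The following lemma is the main step of the paper. It shows that the effects of the coordinates on the shrinkage term add up in squares.

\begin{lem}\label{lemGauss}
Let $F\subset\N$, $b_0\ge0$ and $B^\pm=b_0+\sum_{j\in F}p_jd_j^\pm$. There is a random variable $\Delta$ such that $\|J(U(V),b)-J(U(V),b')\|_2\le\Delta$ for all $b,b'\in[B^-,B^+]$, and
\[
\E\Delta\le C\Big(\frac1n+\sum_{j\in F}\min\{p_j,\Omega^2\}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
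Write $\sigma_j=\sqrt{p_j}$, $F_1=\{j\in F:\sigma_j>\Omega\}$ and $M=\max\{\|U(V)\|_2,\sqrt{B^+}\}$. The set $F_1$ is finite. On the event $B^+=0$ there is nothing to bound. Otherwise, the distance in question is largest for $b=B^+$, $b'=B^-$, so by Lemma \ref{lemJ}(iv) it is at most $M^{-1}\sum_{j\in F}p_j(d_j^+-d_j^-)$.

Put $y_j=d_j^+$ on $F\setminus F_1$ and $y_j=\min\{2/n,d_j^+\}$ on $F_1$. By Lemma \ref{lemOsc},
\[
d_j^+-d_j^-\le y_j+2\omega_j(V)1\{j\in F_1,\ d_j^+>0\}.
\]
Since $\sum_Fp_jy_j\le B^+\le M^2$, the distance is at most
\begin{equation}\label{split}
\Big(\frac2n+\sum_{j\in F\setminus F_1}p_j\Big)^{1/2}+2\sum_{j\in F_1}\omega_j(V)\frac{p_j1\{d_j^+>0\}}{M}.
\end{equation}
Let $g_j(v)=|U_j(v)|/\|U(v)\|_2$, with $0/0=0$, so that $\sum_jg_j^2\le1$. We claim that for $j\in F_1$
\begin{equation}\label{trace}
\frac{p_j1\{d_j^+>0\}}{M}\le30\int_{|s-V_j|\le10\sigma_j}g_j(V^{j,s})\,ds.
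\end{equation}

Suppose that $d_j^+>0$, and choose $w$ with $\|w-V\|_\infty\le\delta$ and $d_j(w)>0$. By Lemma \ref{lemH}(ii), the function $s\mapsto U_j(w^{j,s})$ has slope at least $1/2$ on one of the two half-lines starting at $w_j$. On that half-line its modulus is below $2\sigma_j$ on a set of measure at most $8\sigma_j$. Further, $|w_j-V_j|$ and $|U_j(w^{j,s})-U_j(V^{j,s})|$ are at most $\delta\le\sigma_j$. Hence $|U_j(V^{j,s})|\ge\sigma_j$ on a subset of $\{|s-V_j|\le10\sigma_j\}$ of measure at least $\sigma_j$. Also $d_j^+\ge1/2$, so $\sigma_j\le\sqrt2M$, and on this subset
\[
\|U(V^{j,s})\|_2\le\|U(V)\|_2+20\sigma_j\le30M.
\]
This proves (\ref{trace}). We define $\Delta$ by inserting (\ref{trace}) in (\ref{split}).

The density $\varphi_j$ of $V_j$ satisfies $\varphi_j(t)\le\varphi_j(s)\exp(10|s-\sqrt np_j|/\sigma_j)$ whenever $|s-t|\le10\sigma_j$. Condition on $(V_i)_{i\ne j}$, use this inequality, and integrate first over the value $t$ of $V_j$. Lemma \ref{lemOsc} gives
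\[
\E\Big[\omega_j(V)\int_{|s-V_j|\le10\sigma_j}g_j(V^{j,s})\,ds\Big]\le\Omega\,\E\big[g_j(V)e^{10|\xi_j|}\big].
\]
By the Cauchy--Schwarz inequality, the sum of the right sides over $F_1$ is at most
\[
\Omega\,\E\Big(\sum_{j\in F_1}e^{20|\xi_j|}\Big)^{1/2}\le C\Omega|F_1|^{1/2}.\qedhere
\]
\end{proof}

\subsection{Rate of Gaussian approximation}\label{secrate}

We use the Koml\'os--Major--Tusn\'ady theorem \cite{KMT} with the constants of \cite{BM}. For $n\ge2$ one can construct $n$ independent uniform variables on $[0,1]$, with empirical distribution function $\mathbb F_n$, and a Brownian bridge $\mathbb B$, such that $D=\sup_t|\sqrt n(\mathbb F_n(t)-t)-\mathbb B(t)|$ satisfies
\[
\PP[\sqrt nD>12\log n+y]\le2e^{-y/6},\qquad y>0.
\]
We also use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality $\PP[\sup_t|\mathbb F_n(t)-t|>y]\le2e^{-2ny^2}$, cf.\ \cite{Massart}.

Cut $[0,1)$ into consecutive intervals of lengths $p_0,p_1,\dots$. Let $z_i$ be the index of the interval containing the $i$th uniform variable, and let $Y_j$ be the increment of $\mathbb B$ over the $j$th interval. Take an independent standard normal $S$ and put $W=Y+Sp$. This realises (\ref{gauss}) on the same space as the sample. It is the coupling used in Theorems \ref{thmA} and \ref{thmC}. Define
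\[
\nu=1+\frac S{\sqrt n},\qquad\tilde V=\nu\sqrt n\,\hp,\qquad\eta=\tilde V-V=Y_n-Y+S(\hp-p),\qquad\delta=\frac{41\log n}{\sqrt n}.
\]
The factor $\nu$ lets us compare the multinomial vector with a vector of independent coordinates, and, when positive, it does not change $d_j$.

Let $\mathcal E$ be the event on which
\[
D\le\frac{18\log n}{\sqrt n},\qquad|S|\le\min\Big\{\frac{\sqrt n}2,\sqrt{2\log n}\Big\},\qquad\|\hp-p\|_\infty\le\sqrt{\frac{2\log n}n}.
\]
The two inequalities above and the normal tail bounds give $\PP[\mathcal E^c]\le10/n$. Since $\|Y_n-Y\|_\infty\le2D$, on $\mathcal E$ we have $1/2\le\nu\le3/2$ and $\|\eta\|_\infty+\nu/\sqrt n\le\delta$. Thus (\ref{dhat}) yields
\begin{equation}\label{sandwich}
\hat d_j=\int_0^1d_j\Big(\tilde V-\frac{\nu t}{\sqrt n}e_j\Big)dt\in[d_j^-,d_j^+]\quad\text{for all $j$, on }\mathcal E.
\end{equation}

\begin{theorem}\label{thmA}
Let $\lambda_n=\log^2n$ for the stacked Grenander estimator and $\lambda_n=\log n$ for the stacked rearrangement estimator. For every $n\ge2$ and every p.m.f.\ $p$,
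\[
\E\|\sqrt n(\hphi-p)-Z_n\|_2\le C\varepsilon_n(p),\qquad\varepsilon_n(p)=\Big(\sum_j\min\{p_j,\lambda_n^2/n\}\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Note that $\varepsilon_n(p)\ge c/\sqrt n$. For each $j$ we have $\E(Y_{n,j}-Y_j)^2\le\min\{4p_j,4\E D^2\}$, and $\E D^2\le C\log^2n/n$. Also $\E\|S(\hp-p)\|_2\le n^{-1/2}$. Therefore
\begin{equation}\label{eta}
\E\|Y_n-Y\|_2+\E\|\eta\|_2\le C\varepsilon_n(p).
\end{equation}
Since $(\sqrt a-\sqrt b)^2\le\min\{a+b,(a-b)^2/b\}$, we have as well
\begin{equation}\label{hell}
\E\big(\sqrt{\hat p_{n,j}}-\sqrt{p_j}\big)^2\le\min\{2p_j,1/n\}.
\end{equation}

By (\ref{repr}) and (\ref{eta}), it remains to compare $J(U(\sqrt n\hp),\hat B_n)$ with $J(U(V),B(V))$. Both have norm at most one, so $\mathcal E^c$ contributes at most $20/n$. On $\mathcal E$, with $B'=\sum_jp_j\hat d_j$, we have
\begin{align*}
\|J(U(\sqrt n\hp),\hat B_n)-J(U(\tilde V),\hat B_n)\|_2&\le2|S|/\sqrt n,\\
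\|J(U(\tilde V),\hat B_n)-J(U(V),\hat B_n)\|_2&\le2\|\eta\|_2,\\
\|J(U(V),\hat B_n)-J(U(V),B')\|_2&\le2\big\|\sqrt{\hp}-\sqrt p\big\|_2,\\
\|J(U(V),B')-J(U(V),B(V))\|_2&\le\Delta.
\end{align*}
The first three lines follow from parts (i), (ii) and (iv) of Lemma \ref{lemJ}. The last follows from (\ref{sandwich}) and Lemma \ref{lemGauss} with $F=\N$ and $b_0=0$. As $\Omega\le C\lambda_n/\sqrt n$, each right side has expectation at most $C\varepsilon_n(p)$.
\end{proof}

By dominated convergence, $\varepsilon_n(p)\to0$ for every $p$. If $p$ has $s$ atoms, then $\varepsilon_n(p)\le\lambda_n\sqrt{s/n}$, so the support may grow almost linearly with $n$. We now turn to a lower bound.

\begin{theorem}\label{thmB}
If $p$ is not decreasing, then for every $n\ge2$ and under every coupling
\[
\E\|\sqrt n(\hphi-p)-Z_n\|_2\ge c\Big(\sum_j\min\{p_j,1/n\}\Big)^{1/2}-\frac{C}{\sqrt n\,\|U(p)\|_2}.
\]
\end{theorem}

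\begin{proof}
Extend the coupling, if necessary, so that it carries $W$. For $v=\sqrt np+w$ we have $\sqrt n\|U(p)\|_2\le\|U(v)\|_2+2\|w\|_2$. For $b\le1$, Lemma \ref{lemJ} then gives
\[
\sqrt n\,\|U(p)\|_2\,\|J(U(v),b)\|_2\le1+2\|w\|_2.
\]
So the shrinkage terms in (\ref{repr}) and (\ref{Zn}) have expected norms at most $3/(\sqrt n\|U(p)\|_2)$.

A normal variable with standard deviation $\sigma>0$ lies within distance $y$ of $\mathbb Z$ with probability at most $Cy/\min\{1,\sigma\}$. Hence its expected distance to $\mathbb Z$ is at least $c\min\{1,\sigma\}$. Since $np+\sqrt nY_n$ has integer entries, Jensen's inequality gives
\[
\E\|Y_n-Y\|_2\ge\Big(\frac1n\sum_j\big[\E\,\mathrm{dist}(np_j+\sqrt nY_j,\mathbb Z)\big]^2\Big)^{1/2}\ge c\Big(\sum_j\min\{p_j(1-p_j),1/n\}\Big)^{1/2}.
\]
At most one $p_j$ exceeds $1/2$. Its contribution and the remainder in (\ref{repr}) are absorbed by the last term of the statement, because $\|U(p)\|_2\le\sqrt2$.
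\end{proof}

For a fixed non-monotone $p$ with infinite support, the subtracted term is of smaller order than the first one. Thus, for each such $p$, the rate in Theorem \ref{thmA} is correct up to the factor $\lambda_n$. Taking $p_0=0$, $p_1=1/2$ and $n$ further atoms of mass $1/(2n)$ shows that the $\ell_2$-error does not vanish uniformly in $p$. In the norm used for confidence bands the situation is different.

\begin{theorem}\label{thmC}
For the stacked Grenander estimator, every $n\ge2$ and every p.m.f.\ $p$,
\[
\E\|\sqrt n(\hphi-p)-Z_n\|_\infty\le Cn^{-1/6}\log^2n.
\]
\end{theorem}

\begin{proof}
Let $N=\lceil n^{2/3}\rceil\le n$ and $\rho=\sqrt n/N$. Define
\[
\Lambda=\{j\ge N:p_j\le1/N\},\qquad F=\N\setminus\Lambda,\qquad\pi=p(\Lambda),
\]
where $p(A)=\sum_{j\in A}p_j$. Then $|F|\le2N$. If $\pi=0$, Theorem \ref{thmA} gives the result, so assume $\pi>0$. We write $\langle\cdot,\cdot\rangle_\Lambda$ and $\|\cdot\|_\Lambda$ for the inner product and the norm of $\ell_2(\Lambda)$. Call a random variable $X$ \emph{small} if $\E|X|\le C\rho\sqrt\pi$. Since $1/n\le1/N\le\rho^2$, the variable $\hp(\Lambda)-\pi$ is small, and
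\begin{equation}\label{moments}
\sum_\Lambda p_j^2\le\frac\pi N\le\rho^2\pi,\qquad n\sum_\Lambda p_j^3\le\rho^2\pi.
\end{equation}

\emph{Step 1: linear terms.} Let $[w]_A=\sup_k|\sum_{j\in A,\,j\le k}w_j|$. For $A\subset\N$ and $w\in\{W,Y_n,\eta\}$ we have $\E[w]_A^2\le Cp(A)$. For $W$ this is Doob's inequality. For $Y_n$, condition on the number of observations in $A$, apply the DKW inequality to these observations, and add the variance of their number. For $\eta$, use $\eta=Y_n+S\hp-W$.

Let $V'$ agree with $V$ on $F$ and with $\tilde V$ on $\Lambda$. Summation by parts and the min--max formula (\ref{minmax}) give
\[
|\langle H(v),w\rangle_\Lambda|\le H_N(v)[w]_\Lambda\le[v]_\N[w]_\Lambda/N.
\]
Moreover, $\E[v]_\N^2\le Cn$ for $v\in\{V,V',\sqrt n\hp\}$. Consequently,
\begin{equation}\label{small}
\langle H(v),w\rangle_\Lambda\ \text{ is small for }v\in\{V,V',\sqrt n\hp\}\text{ and }w\in\{W,Y_n,\eta\}.
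\end{equation}

\emph{Step 2: the numerators of the weights.} Let $B_\Lambda=\sum_\Lambda p_jd_j(V)$ and $\hat B_\Lambda=\sum_\Lambda\hat p_{n,j}\hat d_j$. The variable $\pi-B_\Lambda$ is nonnegative. By Lemma \ref{lemH}(ii) and Gaussian integration by parts, its mean is $\E\langle H(V),W\rangle_\Lambda$. Hence it is small.

Let $x^-$ be the frequency vector of $z_1,\dots,z_{n-1}$. Exchangeability gives $\E[\hat p_{n,j}H_j(x-e_j)]=p_j\E H_j(x^-)$, the multinomial analogue of Hudson's identity \cite{Hudson}. So the nonnegative variable
\[
\hp(\Lambda)-\hat B_\Lambda=\sum_\Lambda\hat p_{n,j}\big(H_j(x)-H_j(x-e_j)\big)
\]
has mean $\E\langle H(\sqrt n\hp),Y_n\rangle_\Lambda+\E\langle p,H(x)-H(x^-)\rangle_\Lambda$. The vector $H(x)-H(x^-)$ is nonnegative with sum one, so the last term is at most $\max_\Lambda p_j\le\rho\sqrt\pi$. Hence $\hat B_\Lambda-\pi$ is small. Using $|\sqrt b-\sqrt\pi|\le|b-\pi|/\sqrt\pi$, we obtain
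\begin{equation}\label{num}
\E\big|B_\Lambda^{1/2}-\sqrt\pi\big|+\E\big|\hat B_\Lambda^{1/2}-\sqrt\pi\big|\le C\rho.
\end{equation}

\emph{Step 3: the denominators.} Let $r=\|U(V)\|_2$ and $r'=\|U(V')\|_2$. Since $H(v)\perp U(v)$,
\[
r'^2-r^2=\big(\|\tilde V\|_\Lambda^2-\|V\|_\Lambda^2\big)-\big(\|H(V')\|_2^2-\|H(V)\|_2^2\big).
\]
We have $\|H(v)\|_2^2=\max_{f\in\Fd}(2\langle v,f\rangle-\|f\|_2^2)$, with the maximum at $H(v)$. So the second bracket lies between $2\langle H(V),\eta\rangle_\Lambda$ and $2\langle H(V'),\eta\rangle_\Lambda$, and it is small by (\ref{small}).

For the first bracket put $\mu=\pi+n\sum_\Lambda p_j^2\le2n\pi/N$. In
\[
\|V\|_\Lambda^2-\mu=(\|W\|_\Lambda^2-\pi)+2\sqrt n\langle p,W\rangle_\Lambda
\]
the two terms are centred, with variances $2\sum_\Lambda p_j^2$ and $4n\sum_\Lambda p_j^3$. Both are small by (\ref{moments}). Next,
\[
n\|\hp\|_\Lambda^2=\hp(\Lambda)+\frac2n\sum_{i<i'}1\{z_i=z_{i'}\in\Lambda\}.
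\]
The last term has mean $(n-1)\sum_\Lambda p_j^2$ and variance at most $2\sum_\Lambda p_j^2+4n\sum_\Lambda p_j^3$, so $n\|\hp\|_\Lambda^2-\mu$ is small. By independence, $\E[\,|\nu^2-1|\,n\|\hp\|_\Lambda^2]\le3\mu/\sqrt n\le6\rho\pi$. Hence $\|\tilde V\|_\Lambda^2-\mu$ is small, and so is $r'^2-r^2$.

We also have $r^2\ge\|W\|_\Lambda^2+2\langle W,\sqrt np-H(V)\rangle_\Lambda$. Thus there is a small $X\ge0$ with $|r'^2-r^2|\le X$ and $r^2\ge\pi-X$. If $X\le\pi/2$, then $|r'-r|\le X/r\le X\sqrt{2/\pi}$. If $X>\pi/2$, then $|r'-r|\le\sqrt X\le X\sqrt{2/\pi}$. Therefore
\begin{equation}\label{den}
\E|r'-r|\le C\rho.
\end{equation}

\emph{Step 4: conclusion.} We follow the proof of Theorem \ref{thmA}, using $\|\cdot\|_\infty\le\|\cdot\|_2$ and $\|Y_n-Y\|_\infty\le2D$. The event $\mathcal E^c$ and the first of the four comparisons are treated as before. On $\mathcal E$ we have $\|\tilde V-V'\|_2\le\sqrt{2N}\delta$, so Lemma \ref{lemJ}(iii) gives
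\[
\|J(U(\tilde V),\hat B_n)-J(U(V),\hat B_n)\|_\infty\le2\delta+4\sqrt{2N}\delta+2|r'-r|.
\]
Finally, we change the second argument of $J(U(V),\cdot)$ along the chain
\[
\hat B_n\ \longrightarrow\ \pi+\sum_Fp_j\hat d_j\ \longrightarrow\ \pi+\sum_Fp_jd_j(V)\ \longrightarrow\ B(V).
\]
By Lemma \ref{lemJ}(iv), (\ref{hell}) and (\ref{num}), the first and the third changes cost at most $C(\sqrt{N/n}+\rho)$ in expectation. By (\ref{sandwich}) and Lemma \ref{lemGauss} with $b_0=\pi$, the second costs at most $C(n^{-1/2}+\sqrt N\Omega)$. Together with (\ref{den}), the total is at most $C(\rho+\sqrt{N/n}\log^2n)\le Cn^{-1/6}\log^2n$.
\end{proof}

\subsection{Asymptotic distribution and exact global confidence band}

Let $p$ be decreasing. A \emph{region} is a maximal interval $I$ on which $p$ has a constant value $p_I$. The regions inside the support are finite, and may be singletons. If the support is finite, the zeros of $p$ form one further, infinite, region.

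For $w\in\ell_2$ define $H^p(w)$ region by region. On a finite region it is the usual decreasing isotonic regression, respectively the decreasing ordering, of $(w_j)_{j\in I}$, with no constraint on signs. On the infinite region we apply $H$. Let $K_I(w)$ be the number of distinct values of $H^p(w)$ on $I$ in the Grenander case, and the number of $j\in I$ with $H^p_j(w)=w_j$ in the rearrangement case. Put
\[
U^p(w)=w-H^p(w),\qquad B^p(w)=\sum_{I:\,p_I>0}p_I\big(|I|-K_I(w)\big),
\]
and, for $\tau\in\ell_2$,
\[
Z(\tau)=Y-J\big(U^p(Y+\tau),B^p(Y+\tau)\big).
\]
If $p$ is not decreasing, put $Z(\tau)=Y$. We write $Z=Z(0)$. Thus, for a decreasing $p$ and with $0/0=0$,
\begin{equation}\label{Z}
Z=\beta H^p(Y)+(1-\beta)Y,\qquad\beta=\min\Big\{1,\frac{B^p(Y)}{\|Y-H^p(Y)\|_2^2}\Big\}.
\end{equation}

\begin{theorem}\label{thmD}
Let $p$ be any p.m.f.
\begin{enumerate}[label=(\roman*)]
\item If the $n$th sample is drawn from $p^{(n)}$, and $\sqrt n(p^{(n)}-p)\to\tau$ in $\ell_2$, then $\sqrt n(\hphi-p^{(n)})\stackrel d\to Z(\tau)$ in $\ell_2$.
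\item Under $p$ itself, $\sqrt n(\hphi-p)\stackrel d\to Z$ in $\ell_k$ for $2\le k\le\infty$, and also for $1\le k<2$ if $\sum_jp_j^{k/2}<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Scheff\'e's lemma $\|p^{(n)}-p\|_1\to0$, so $\varepsilon_n(p^{(n)})^2\le\varepsilon_n(p)^2+\|p^{(n)}-p\|_1\to0$. By Theorem \ref{thmA}, it suffices to find the limit of (\ref{Zn}) built from $p^{(n)}$. We use the same $\xi_j$ for all $n$. Then
\[
\E\|W^{(n)}-W\|_2^2=\E(S^{(n)}-S)^2\le\|p^{(n)}-p\|_1\to0.
\]
Passing to subsequences, we may assume that almost surely $Y^{(n)}\to Y$ and $V^{(n)}=\sqrt np+w_n$ with $w_n\to w=W+\tau$ in $\ell_2$. If $p$ is not decreasing, then $\|U(V^{(n)})\|_2\to\infty$, and the shrinkage term tends to zero.

Let $p$ be decreasing. We localise as in \cite{JW}. Take the first $l$ regions of the support, and let $T$ be the set of all later indices. For large $n$, each entry of $V^{(n)}$ in one of these $l$ regions is positive and exceeds all entries in later regions. Then $H$ acts separately on each of the $l$ regions and on $T$. On the $l$ regions we get $U(V^{(n)})=U^p(w_n)\to U^p(w)$. On $T$ the norms of $U(V^{(n)})$ and $U^p(w)$ are at most $2\|(w_n)_T\|_2$ and $2\|w_T\|_2$, because $U(\sqrt np_T)=0$. If the support is infinite, let $l\to\infty$. If it is finite, take for $T$ the infinite region and use the continuity of $H$. In both cases $U(V^{(n)})\to U^p(w)$ in $\ell_2$.

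For a region $I$ in the support and large $n$, the same separation gives $\sum_{j\in I}d_j(V^{(n)})=|I|-K_I(w_n)$. Almost surely $w$ has different averages over different nonempty subsets of $I$, and then $K_I$ is constant near $w$. Since $0\le d_j\le1$ and $p^{(n)}\to p$ in $\ell_1$, it follows that $\sum_jp_j^{(n)}d_j(V^{(n)})\to B^p(w)$. Finally, $J$ is continuous, and $U^p$ and $B^p$ do not change when $Sp$ is subtracted from $w$.

(ii) For $k\ge2$ this follows from (i). Let $k<2$. The finite-dimensional distributions converge, so we only need to control the tails in $\ell_k$. For $Y_n$ we have $\E\sum_{j\in T}|Y_{n,j}|^k\le\sum_{j\in T}p_j^{k/2}$. If $p$ is decreasing and $T$ is as above, then with probability tending to one $H$ acts separately on $(\hp)_T$, and Lemma \ref{lemH}(i) gives $\|(\hphi-p)_T\|_k\le\|(\hp-p)_T\|_k$. If $p$ is not decreasing, then $a_n\to\|U(p)\|_2^2>0$ in probability, and Lemma \ref{lemCV} gives $\sqrt n\|\hphi-\hp\|_1\le2\sqrt n/((n-1)a_n)\to0$ in probability.
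\end{proof}

We say that $p$ has a \emph{flat part} if it is decreasing and some region of its support has at least two points. If $p$ has no flat part, then $Z=Y$. This recovers Theorem 5 of \cite{P} and extends it to strictly decreasing p.m.f.s with infinite support. If $p$ has a flat part, (\ref{Z}) is the limit asked for in \cite{P}.

The band of \cite{P} has asymptotic half-width $q_\alpha/\sqrt n$, where $\PP[\|Y\|_\infty>q_\alpha]=\alpha$. To calibrate a band by the law of $Z$ instead, we use the bootstrap with a reduced resample size, cf.\ \cite{Duembgen,BGZ}. Let $m=m_n\to\infty$ with $m/n\to0$. Let $\hat\phi_m^*$ be the stacked estimator computed from $m$ draws from $\hp$, and let $\hat q^*_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sqrt m\|\hat\phi_m^*-\hp\|_\infty$.

\begin{theorem}\label{thmE}
Let $0<\alpha<1/2$. For every $p$ which is not a point mass,
\[
\lim_{n\to\infty}\PP\big[\,|\hat\phi_{n,j}-p_j|\le\hat q^*_\alpha/\sqrt n\ \text{ for all }j\in\N\,\big]=1-\alpha.
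\]
For the stacked Grenander estimator and a p.m.f.\ with a flat part, there is $q'<q_\alpha$ with $\PP[\hat q_\alpha^*\le q']\to1$.
\end{theorem}

\begin{proof}
Let $G$ be the distribution function of $\|Z\|_\infty$. We first show that $G$ is continuous on $[0,\infty)$ and $G(0)\le1/2$. As $Z\in\ell_2$, the supremum defining $\|Z\|_\infty$ is attained. So for continuity it suffices that no $Z_j$ has an atom outside zero. Both claims are clear if $p$ is not decreasing.

Let $p$ be decreasing. Outside the support $Z_j=0$. Suppose that the support has at least two regions, and let $j$ belong to one of them, $I$. The average $\bar Y_I$ is a nondegenerate normal variable. It is independent of the deviations of $W$ from its region averages, and these determine $Z_j-\bar Y_I$. Hence $Z_j$ has a density. Otherwise $p$ is uniform. Then $\varrho=\|Y\|_2$ has a density and is independent of $Y/\varrho$. Given $Y/\varrho$, the variable $Z_j$ has the form $c_1\varrho+c_2/\varrho$ on each of at most two intervals, so it takes a given nonzero value at finitely many $\varrho$. Finally, $Z_0\ge Y_0$ and $\PP[Y_0>0]=1/2$, so $G(0)\le1/2$.

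We have $\sqrt m\|\hp-p\|_2\to0$ in probability. Apply Theorem \ref{thmD}(i), with $\tau=0$, along subsequences on which this convergence is almost sure. It follows that the bootstrap distribution function converges in probability to $G$ at each $y>0$. For small $\epsilon>0$ choose $y_\pm>0$ with $G(y_\pm)=1-\alpha\pm\epsilon$. Then $\PP[y_-\le\hat q^*_\alpha\le y_+]\to1$. By Theorem \ref{thmD}(ii), all limit points of the coverage probability lie within $\epsilon$ of $1-\alpha$.

For the last claim it is now enough to show that $G(q_\alpha)>1-\alpha$. Since $\|Z\|_\infty\le\|Y\|_\infty$, we need $\PP[\|Z\|_\infty<q_\alpha<\|Y\|_\infty]>0$. Take a region $I$ of the support with $|I|\ge2$. Let $y^*$ vanish outside $I$ and be strictly increasing on $I$, with sum zero and $\|y^*\|_\infty=q_\alpha$. Then $H^p(y^*)=0$. For $Y$ close to $y^*$ in $\ell_2$ we have $B^p(Y)\ge p_I$, so the weight $\beta$ in (\ref{Z}) is bounded away from zero. Hence $\|Z\|_\infty<q_\alpha$ when $Y$ is in some open neighbourhood of $y^*$. This neighbourhood contains $(1+\epsilon)y^*$ for small $\epsilon>0$. That point has supremum norm above $q_\alpha$, and it lies in the support of $Y$, being an eigenvector of the covariance operator with eigenvalue $p_I$.
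\end{proof}

\section{Performance of the stacked estimators}\label{sec5}

\subsection{Comparison of the losses}

Let $Z^g$ and $Z^r$ denote the limit $Z$ in the Grenander and the rearrangement case. Their second moments are the limits of the scaled risks:
\[
n\E\|\hphi-p\|_2^2\to\E\|Z\|_2^2.
\]
Indeed, $\sqrt n\|\hphi-p\|_2\le\|Y_n\|_2+4$ by (\ref{repr}), and $\|Y_n\|_2^2$ is uniformly integrable, since it converges in law to $\|Y\|_2^2$ and has the same mean.

The unstacked estimators were compared in \cite{JW}. That comparison does not carry over directly, because the stacked estimators have different random weights, and because stacking improves the limiting loss of the rearrangement estimator while it worsens that of the Grenander estimator. We couple the two limits through the Bohnenblust--Spitzer lemma \cite{Spitzer}. Other uses of exchangeability in isotonic regression can be found in \cite{SGP}.

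\begin{theorem}\label{thmF}
For every p.m.f.\ $p$ and every $t\ge0$,
\[
\PP[\|Z^g\|_2>t]\le\PP[\|Z^r\|_2>t]\le\PP[\|Y\|_2>t].
\]
If $p$ has a flat part, then $\E\|Z^g\|_2^2<\E\|Z^r\|_2^2<\E\|Y\|_2^2$. Otherwise $Z^g=Z^r=Y$.
\end{theorem}

\begin{proof}
We may assume that $p$ has a flat part. Let $A=\|U^p(Y)\|_2^2$ and $B=B^p(Y)$, with superscripts $g$ and $r$ for the two cases. As in Lemma \ref{lemCV}, $\langle Y,U^p(Y)\rangle=\kappa A$, so $\|Y\|_2^2-\|Z\|_2^2=(2\kappa\beta-\beta^2)A$. Define
\[
\psi(a,b)=\begin{cases}a,&a\le b,\\2b-b^2/a,&a>b.\end{cases}
\]
This function is nondecreasing in both arguments, and
\begin{equation}\label{gains}
\|Y\|_2^2-\|Z^g\|_2^2=\psi(A^g,B^g),\qquad0\le\|Y\|_2^2-\|Z^r\|_2^2=\beta^r(1-\beta^r)A^r\le\psi\Big(\frac{A^r}4,\frac{B^r}2\Big).
\end{equation}
The last inequality is an equality if $A^r\ge2B^r$. It is strict if $0<A^r<2B^r$, since then $\beta^r>1/2$ and the right side is $A^r/4$.

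Condition on the unordered sets $\mathcal Y_I=\{Y_j:j\in I\}$, for all regions $I$ of the support. They determine $\|Y\|_2$. The law of $Y$ is invariant under permutations within regions, so the orders in which the elements of the sets $\mathcal Y_I$ appear are independent and uniform. Let $\theta_I$ be the permutation of $\mathcal Y_I$ which takes the sorted order to the observed one. Writing $\Gamma$ for its cycles, we have
\[
A^r=\sum_I\sum_\Gamma\sum_{y\in\Gamma}(y-\theta_Iy)^2,\qquad B^r=\sum_Ip_I\sum_{\Gamma:\,|\Gamma|\ge2}|\Gamma|.
\]

The Bohnenblust--Spitzer lemma says that the partition of $\mathcal Y_I$ into blocks of the isotonic regression has the same law as its partition into cycles of $\theta_I$. We recall the argument. Almost surely, different nonempty subsets of $\mathcal Y_I$ have different averages. An ordering produces a given partition exactly when the blocks appear in decreasing order of their averages, and each proper initial segment of a block has a smaller average than the block. Among the cyclic shifts of an ordering of a block, exactly one has the latter property: the one starting after the maximum of the centred partial sums. So the partition arises from $\prod_\Gamma(|\Gamma|-1)!$ orderings, which is also the number of permutations with this partition into cycles.

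Consequently, given the sets $\mathcal Y_I$, the pair $(A^g,B^g)$ has the law of
\[
A^*=\sum_I\sum_\Gamma\sum_{y\in\Gamma}(y-\bar y_\Gamma)^2,\qquad B^*=\sum_Ip_I\sum_\Gamma(|\Gamma|-1),
\]
where $\bar y_\Gamma$ is the average of $\Gamma$. On each cycle $\sum(y-\theta_Iy)^2\le4\sum(y-\bar y_\Gamma)^2$, and $|\Gamma|\le2(|\Gamma|-1)$ if $|\Gamma|\ge2$. Thus $A^r/4\le A^*$ and $B^r/2\le B^*$. By (\ref{gains}),
\begin{equation}\label{coupled}
\|Z^r\|_2^2\ \ge\ \|Y\|_2^2-\psi(A^*,B^*)\ \stackrel d=\ \|Z^g\|_2^2.
\end{equation}
Together with (\ref{gains}), this proves the stochastic ordering.

Fix a region $I$ of the support with $|I|\ge2$. With positive probability $\|Y\|_2^2<p_I$ and $\theta_I$ is not the identity. On this event $0<A^r\le4\|Y\|_2^2<4p_I\le2B^r$, so the inequality in (\ref{coupled}) is strict. Also, $A^r>1$ with positive probability. Then $0<\beta^r<1$ and $\|Z^r\|_2<\|Y\|_2$.
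\end{proof}

The ratio of the two risks is unbounded. Let $p$ be uniform on $\{0,\dots,s-1\}$, so that $\E\|Y\|_2^2=(s-1)/s$. The cycles in $(A^*,B^*)$ may be generated by a uniform permutation of the indices, independent of $Y$. Given that it has $K$ cycles, $sA^*$ is $\chi^2_{s-K}$ and $sB^*=s-K$. Since $\psi(a,b)\ge a-(a-b)^2/b$ for $b>0$, we get $\E\psi(A^*,B^*)\ge(s-\E K-2)/s$, where $\E K\le1+\log s$. On the other hand, $\E A^r=2\E\|Y\|_2^2$, and the gain of the stacked rearrangement estimator in (\ref{gains}) is at most $A^r/4$. Therefore
\[
\E\|Z^g\|_2^2\le\frac{2+\log s}{s},\qquad\E\|Z^r\|_2^2\ge\frac{s-1}{2s}.
\]

\subsection{Coverage probabilities near a flat part}

The coverage statements in \cite{P} and in Theorem \ref{thmE} concern a fixed $p$. Theorem \ref{thmD}(i) shows that they do not hold uniformly, as is familiar from inference after model selection \cite{LP}.

Consider the Grenander case with $p=(1/2,1/2,0,\dots)$, $\tau=(-1,1,0,\dots)$ and $\alpha=0.05$, so that $2q_\alpha\approx1.96$. The variable $\zeta=2(Y_1+\tau_1)$ is $N(2,1)$, and
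\[
-2Z_0(\tau)=2Z_1(\tau)=\begin{cases}\zeta-2,&\zeta\le0,\\(\zeta-1/\zeta)_+-2,&\zeta>0.\end{cases}
\]
Hence the band of half-width $q_\alpha/\sqrt n$ has limiting coverage about $\PP[1.02\le\zeta\le4.20]\approx0.82$ along this sequence. A narrower band with the same centre cannot do better.

\section{Conclusion and discussion}\label{sec6}

We have shown that the cross-validated stacked estimators are close in law to SURE-tuned James--Stein rules, with a bound that holds for all $n$ and all $p$. This determines their limit distributions without exception and gives asymptotically exact confidence bands. It also orders the limiting $\ell_2$-losses: the stacked Grenander estimator comes first, the stacked rearrangement estimator second and the empirical estimator third.

Several questions remain. First, Theorems \ref{thmA} and \ref{thmB} differ by a logarithmic factor, and we have made no attempt to obtain usable numerical constants. Second, we do not know whether the exponent $1/6$ in Theorem \ref{thmC} is optimal. Its proof uses the projection property and does not apply to rearrangement. Third, Lemma \ref{lemOsc} and the cycle representation rely on the linear order of $\N$, so general isotonic constraints would require other arguments.

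\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lemH}]
(i) In finite dimensions, decreasing isotonic regression and sorting are continuous and piecewise linear, and the linear pieces are doubly stochastic matrices. Hence they preserve order and contract every $\ell_k$-distance. For a finitely supported $v$, the vector $H(v)$ is the positive part of the finite-dimensional version, completed by zeros. The general case follows by truncation, since the projection is continuous in $\ell_2$ and the inf--sup formula is continuous in $\ell_\infty$. Homogeneity is clear. In the same way, the min--max formula of \cite{RWD} extends to $\ell_2$: in the Grenander case
\begin{equation}\label{minmax}
H_j(v)=\min_{i\le j}\,\sup_{k\ge j}\frac{v_i+\dots+v_k}{k-i+1}.
\end{equation}

(ii) \emph{Rearrangement case.} Let $v_{-j}$ be $v$ with the $j$th entry deleted. Put $\gamma=H_j(v_{-j})$ and $\alpha=H_{j-1}(v_{-j})$, with $\alpha=\infty$ if $j=0$. Then
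\begin{equation}\label{median}
H_j(v^{j,t})=\min\{\alpha,\max\{t,\gamma\}\},\qquad d_j(v^{j,t})=1\{t\notin[\gamma,\alpha]\},
\end{equation}
and both claims follow.

\emph{Grenander case.} Let $\alpha_1\le\dots\le\alpha_j$ be the entries of the decreasing isotonic regression of $(v_0,\dots,v_{j-1})$, read from right to left. Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ be the entries of $H(v_{j+1},v_{j+2},\dots)$. We call these numbers \emph{knots}. They do not depend on $v_j$.

Let $f\in\Fd$ have $f_j=\vartheta\ge0$. The projection inequality on each side of $j$ gives
\[
\|v-f\|_2^2\ge Q+(v_j-\vartheta)^2+\sum_l(\vartheta-\alpha_l)_+^2+\sum_r(\gamma_r-\vartheta)_+^2,
\]
where $Q$ is the total residual sum of squares of the two regressions. Equality holds when the other entries of $f$ are $\max\{\alpha_l,\vartheta\}$ and $\min\{\gamma_r,\vartheta\}$, because the residuals sum to zero over each finite block. Hence $\vartheta=H_j(v)$ minimises the right side over $[0,\infty)$, and $d_j(v)=1-1/s$ with
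\begin{equation}\label{size}
s=1+L+R,\qquad L=\#\{l:\alpha_l\le\vartheta\},\qquad R=\#\{r:\gamma_r\ge\vartheta\}.
\end{equation}
Here $s<\infty$ if and only if $\vartheta>0$. In that case the first-order condition reads
\begin{equation}\label{foc}
v_j=\vartheta+\sum_{l\le L}(\vartheta-\alpha_l)+\sum_{r\le R}(\vartheta-\gamma_r).
\end{equation}
The right side is a continuous, strictly increasing function of $\vartheta>0$, with slope $s$ away from the knots. So $t\mapsto H_j(v^{j,t})$ is nondecreasing and has derivative $1/s$ outside a countable set, also on the half-line where it vanishes. Finally, $d_j=0$ if and only if $\gamma_1<\vartheta<\alpha_1$, with $\alpha_1=\infty$ for $j=0$. This defines an interval of values of $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemJ}]
The vector $J(u,b)$ points in the direction of $u$ and has norm $\min\{r,b/r\}$, where $r=\|u\|_2$. This gives the first two bounds.

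(i) Replacing $u$ by $\nu u$ multiplies this norm by a factor between $\nu$ and $1/\nu$.

(ii) On the ball of radius $\sqrt b$ the map is the identity. Outside the ball it is the inversion $u\mapsto bu/\|u\|_2^2$, which multiplies the distance between $u$ and $u'$ by $b/(\|u\|_2\|u'\|_2)\le1$. If one point is inside and the other is outside, split the segment between them at the sphere.

(iii) Let $r\ge r'=\|u'\|_2>0$, the case $u'=0$ being clear. The two weights satisfy $\beta'(r'/r)^2\le\beta\le\beta'\le1$, so $(\beta'-\beta)r'\le2(r-r')$. Now write $\beta u-\beta'u'=\beta(u-u')+(\beta-\beta')u'$.

(iv) The distance is $(b-b')/r$ if $r^2\ge b$, and zero if $r^2\le b'$. In the remaining case it is $r-b'/r\le(b-b')/\sqrt b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemOsc}]
In the rearrangement case the numbers $\alpha,\gamma$ in (\ref{median}) move by at most $\delta$ when $v$ is replaced by $w$. So we can take $\omega_j(v)=1\{|v_j-\alpha|\le2\delta\}+1\{|v_j-\gamma|\le2\delta\}$.

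Consider the Grenander case, and let $\alpha_l,\gamma_r$ be the knots of $v$. For each integer $q\ge0$ define
\begin{align*}
L_q^-&=\#\{l:\alpha_l<(q-3)\delta\},&L_q^+&=\#\{l:\alpha_l\le(q+3)\delta\},\\
R_q^-&=\#\{r:\gamma_r>(q+3)\delta\},&R_q^+&=\#\{r:\gamma_r\ge(q-3)\delta\}.
\end{align*}
Only $R_q^+$ can be infinite. Put $s_q^\pm=1+L_q^\pm+R_q^\pm$ and
\[
t_q=q\delta+\sum_{l\le L_q^-}(q\delta-\alpha_l)+\sum_{r\le R_q^-}(q\delta-\gamma_r),\qquad\mathcal K_q=\big\{k\in\N:s_q^-\le k<\min\{s_q^+,n\}\big\}.
\]
None of these objects depends on $v_j$. We show that
\[
\omega_j(v)=\sum_{q\ge0}\ \sum_{k\in\mathcal K_q}\frac{1\{|v_j-t_q|\le6k\delta\}}{k(k+1)}
\]
has the required properties.

Let $\|w-v\|_\infty\le\delta$ and $q=\lfloor H_j(v)/\delta\rfloor$. Let $y$ stand for either $v$ or $w$. By Lemma \ref{lemH}(i) and its finite-dimensional version, $|H_j(y)-q\delta|\le2\delta$, and each knot of $y$ is within $\delta$ of the corresponding knot of $v$. Hence the counts in (\ref{size}) satisfy
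\begin{equation}\label{LR}
L_q^-\le L(y)\le L_q^+,\qquad R_q^-\le R(y)\le R_q^+.
\end{equation}
Suppose that $s(y)<\infty$, and compare (\ref{foc}) for $y$ with the definition of $t_q$. The leading terms differ by at most $2\delta$. The terms with $l\le L_q^-$ or $r\le R_q^-$ differ by at most $3\delta$ each. Every other term of (\ref{foc}) corresponds to a knot of $v$ in $[(q-3)\delta,(q+3)\delta]$, so its modulus is at most $6\delta$. Since $|y_j-v_j|\le\delta$, we get
\begin{equation}\label{close}
|v_j-t_q|\le6s(y)\delta.
\end{equation}

Now $|d_j(w)-d_j(v)|$ is the sum of $1/(k(k+1))$ over the integers $k$ with
\[
\min\{s(v),s(w)\}\le k<\max\{s(v),s(w)\}.
\]
The terms with $k\ge n$ add up to at most $1/n$. Each of the other $k$ belongs to $\mathcal K_q$ by (\ref{LR}), and satisfies $|v_j-t_q|\le6k\delta$ by (\ref{close}) applied to the vector with the smaller block. This proves the first inequality of the lemma.

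For the second one, note that
\[
\int_{\mathbb R}\omega_j(v^{j,t})\,dt=12\delta\sum_{q\ge0}\sum_{k\in\mathcal K_q}\frac1{k+1}.
\]
For a given $q$, start from $(L,R)=(L_q^-,R_q^-)$. Raise $L$ to $L_q^+$ and then $R$ to $R_q^+$, one unit at a time. For $k\in\mathcal K_q$, the step which takes $1+L+R$ from $k$ to $k+1$ adds a knot $\alpha_i$ or $\gamma_i$ with $i\le k<n$, and this knot lies in $[(q-3)\delta,(q+3)\delta]$. Charge the amount $1/(k+1)\le1/i$ to it. A knot is charged at most once for each $q$, and for at most seven values of $q$. Therefore the double sum is at most $14\sum_{i<n}1/i\le14(1+\log n)$, and the integral is at most $168\,\delta(1+\log n)$.
\end{proof}

\end{document}
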